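# The Price of Saving Control Updates in Collision-free Formation Control over Fixed Sensing Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much mobility a large vehicular formation must give up when its controllers update rarely and collisions are forbidden. We consider $N$ planar double integrators with bounded speed and input on a road of at least three lanes. They start at a common velocity from unknown, separated positions at constant density, and must reach assigned places. Each vehicle knows the time, takes noisy samples of its own position and those of its neighbors in a fixed graph, and changes its input at most $K$ times. It has no other sensor and no radio. For every graph, we bound the worst-case maneuver time of all deterministic controllers from below in terms of a packing number of the graph. For predecessor following and every undirected graph of bounded degree, we attain this bound in the absence of disturbances, up to polylogarithmic factors in time and updates. Up to such factors, a square formation on a wide road takes time $\sqrt N+(N^2/K)^{1/3}$ under predecessor following and $\sqrt N+(N/K)^{2/3}$ on a grid graph, against $\sqrt N$ with full information. With no sensing of other vehicles, the exact order is $N^{2/3}$. With a bounded number of lanes, a constant number of updates gives optimal-order time. Small disturbances and noise are tolerated at the cost of additional updates proportional to the maneuver time.

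## I. Introduction

Event-triggered control (ETC) changes an input only when a condition calls for it, and can need far fewer updates than periodic control [2], [3]. Wang, Zhang, Zhao and Yu [1] applied the fixed, relative and switched thresholds of [4] to autonomous vehicles (AVs) that move both along and across the road. In their architecture, each AV follows one designated predecessor through noisy position samples instead of a communication network. They asked whether less frequent actuation harms the safety or mobility of the formation. Their theorems concern bounded errors and Zeno behavior, and they examined this question by simulating four vehicles.

Lateral motion changes the nature of the question. In a single lane, a platoon is safe if each AV keeps clear of its predecessor. On several lanes, any two AVs may meet, although almost no pair is linked in the sensing graph. Recent work adds state constraints to event-triggered formations [5] or gives sufficient conditions for safe transitions [6]. Our concern is the best performance that any controller can guarantee.

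The known limits for vehicle strings concern the growth of spacing errors [7], [8]. When all starting positions are known, labeled robots can be rearranged in time proportional to the side length of their region [9], [10]. The cost of choosing paths with little information is a classical subject in switching networks [11], [12]. To our knowledge, no earlier result relates the number of control updates, the sensing graph and the duration of a collision-free maneuver.

The relation comes from the fact that a control action also carries information [13]. Seen through a noisy sensor, a trajectory with $K$ updates reveals only $O(K\log N)$ bits. A group with few members visible from outside therefore cannot tell the others where all its members are. We show that each such group must reserve a large part of the road in space and time. Table I places the result among earlier ones. The contributions are threefold, all for the model of Section II.

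1. We prove a lower bound on the maneuver time for every fixed sensing graph and every deterministic controller, whatever its observer, adaptation law or triggering rule.
2. We construct collision-free controllers that match this bound, up to polylogarithmic factors in time and updates, for predecessor following and all undirected graphs of bounded degree.
3. We identify when saving updates costs mobility. With boundedly many lanes, it costs at most a constant factor. For a square formation under predecessor following, optimal-order time requires $\Omega(\sqrt N/\log^4N)$ updates of some AV in the worst case. Updating at every sample would use only $O(\sqrt N)$.

Section II gives the model, and Section III presents the trade-off and the controller. Section IV contains the theorems and proofs. Section V treats common topologies, and Section VI concludes.

**Table I. Comparison with related work**

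| Reference | Motion | Safety | Updates | Lower bound |
|---|---|---|---|---|
| Wang et al. [1] | Planar | Simulated | Event-triggered | None |
| Farnam and Sarlette [8] | Longitudinal | Spacing errors | Periodic | Error growth |
| Demaine et al. [9] | Planar, known starts | Proved | Not counted | Time |
| This paper | Planar, unknown starts | Proved | At most $K$ | Time against updates and graph |

## II. Problem Formulation

### A. Dynamical Modeling of AVs

We use a frame moving at the cruise speed. The unit of length is the lane width, and the unit of speed is the largest permitted relative speed. The norm $\|\cdot\|$ is the maximum norm, logarithms are binary, and $[n]=\{1,\dots,n\}$.

The road is $\mathbb R\times[\frac12,w+\frac12]$, with an integer number $w\ge3$ of lanes. AV-$i$ obeys

$$\dot x_i=v_i,\qquad \dot v_i=u_i+D_i,\qquad \|u_i\|\le\bar u,\qquad i\in[N]. \tag{1}$$

We take $D_i=0$ except in Theorem 4. Fix a safe distance $\rho\in(0,1)$, the tolerance $\varepsilon=(1-\rho)/2$, and a sensor accuracy $\delta\in(0,\varepsilon/2]$.

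**Assumption 1.** The AVs start with $v_i(0)=0$ at arbitrary points of $\Omega=[1,A]\times[1,B]$ whose pairwise distances are at least $1+2\delta$. The integers $A,B$ satisfy $B\le\min\{A,w\}$ and $8N\le M:=AB\le C_0N$. The targets $p_1,\dots,p_N$ are distinct integer points of $\Omega$.

Linear, square and linear-queue formations correspond to different choices of $\Omega$ and of the targets.

### B. Sensing and Control Updates

The sensing graph $\Gamma$ has an arc $i'\to i$ if AV-$i$ measures AV-$i'$. The *predecessor chain* has the arcs $i-1\to i$. An undirected edge stands for both arcs.

**Assumption 2.** At times $0,h,2h,\dots$, each AV receives its own position and the positions of the AVs it measures, each with an arbitrary error of norm at most $\delta$. It also knows the time, its index, $\Gamma$, the targets and the model parameters. It receives nothing else.

A *controller* gives each AV a deterministic causal map from its samples to a piecewise constant input. An *update* is a change of that input. The controller *succeeds in time $T$ with $K$ updates* if, for every admissible start and all measurement errors:

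- on $[0,T]$, every AV stays on the road, keeps $\|v_i\|\le1$, and makes at most $K$ updates;
- on $[0,T]$, $\|x_i-x_{i'}\|\ge\rho$ for all $i\ne i'$;
- $\|x_i(T)-p_i\|\le\varepsilon$ for all $i$.

We measure mobility by $T^*(\Gamma,K)$, the infimum of such $T$. Positive constants $c,C,K_0$ and implied constants depend only on $\rho,\delta,h,\bar u,C_0$ and, where one is assumed, the degree bound $\Delta$. Throughout, $N$ is sufficiently large in terms of these.

## III. Main Result

For $P\subseteq[N]$, let $\partial P$ be the set of members of $P$ that are measured by an AV outside $P$. For $b>0$, call a nonempty set $P$ *$b$-quiet* if $|\partial P|\le|P|/b$. Define

$$G(b)=\text{the largest number of pairwise disjoint $b$-quiet sets}, \tag{2}$$

$$\Phi(G)=A+(NG)^{1/3}+(NG/w)^{1/2}. \tag{3}$$

The function $G(b)$ is nonincreasing, is at least $1$, and equals $N$ for $b\le1$. Since $A\ge\max\{\sqrt M,M/w\}$, we have $\Phi(\sqrt N)\le3A$.

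Theorems 1 and 2 establish the trade-off

$$\frac{c\,\Phi\big(G(CK\log N)\big)}{\log^{3/2}N}\ \le\ T^*(\Gamma,K)\ \le\ C\log^8N\;\Phi\Big(G\Big(\frac{K}{C\log^8N}\Big)\Big). \tag{4}$$

The left inequality holds for every $\Gamma$ and $K\ge1$. The right one holds for $K\ge K_0$ when $\Gamma$ is the predecessor chain or is undirected with degree at most $\Delta$. In (3), the term $A$ is the travel time, and the other two terms are the price of limited information.

The rest of this section describes the controller.

### A. Motion Strategy

Each AV generates a reference $x_i^r$, starting at its first sample of its own position, and applies $u_i=\ddot x_i^r$. Thus $\|x_i-x_i^r\|\le\delta$ at all times. The motion consists of phases that begin at common multiples of $h$, with all references at rest between phases.

Put $\nu=\min\{1/2,\sqrt{\bar u/2}\}$. For an integer $L\ge5A$, put $W=\min\{\lfloor w/3\rfloor,L\}$. The *stations* are the points $(3\xi,3\zeta-1)$ with $\xi\in[L]$ and $\zeta\in[W]$. They form $W$ rows and $L$ columns.

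*Straight move.* All references traverse line segments with a common time law. They accelerate uniformly for half the time and brake uniformly for the other half. If the displacements are bounded by $\lambda\ge1$, the duration is $2\lambda/\nu$.

*Loading.* A straight move rounds each reference to the nearest integer point $(\xi,\zeta)$, with ties rounded up. We number the integer points of $\Omega$ and call this point the *source* $s_i\in[M]$. Write $\zeta=5(\zeta_1-1)+\zeta_2$ with $\zeta_2\in[5]$. Two more straight moves lead to a station:

$$(\xi,\zeta)\to(15(\xi-1)+3\zeta_2,\ \zeta)\to(15(\xi-1)+3\zeta_2,\ 3\zeta_1-1). \tag{5}$$

*Row move.* Each AV has a destination station in its own row, and stays still if it is already there. By a straight move, forward travelers shift laterally by $+1$ and backward travelers by $-1$. All travelers then accelerate together to speed $\nu$ over distance $1$. When a traveler is at distance $1$ from its destination along the row, it brakes uniformly and simultaneously shifts back into the row. Both actions take time $2/\nu$. A *column move* is the same with the axes exchanged. Such passing lanes are used for known starts in [10].

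*Signaling slot.* To send the bit $1$, an AV at a station shifts laterally by $+1$, waits for a sampling instant, and returns. To send $0$, it stays still. An AV that measures it rounds the lateral coordinate of that sample and reads the bit from its residue modulo $3$.

### B. Team Strategy

Let $H$ be an integer with $\sqrt N\le H\le N$, and put $k=\lceil N/H\rceil$. The AVs are divided in advance into at most $2H$ *teams* of size at most $k$. Each AV has a team number $g$ and a rank $r\in[k]$ within its team.

We also fix functions $f_1,\dots,f_d:[M]\to[m]$, which Lemma 4 will provide. In round $j=1,\dots,d$, the undecided members of each team are grouped by the value of $f_j$ at their sources. In each group, the AV of smallest index *decides* $j_i=j$. Once all have decided,

$$\text{the triples }\big(g_i,\ j_i,\ f_{j_i}(s_i)\big)\text{ are pairwise distinct}. \tag{6}$$

Signaling is used only to compute $j_i$. For singleton teams we take $H=N$ and $d=m=1$, and no signaling is needed.

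### C. Relabeling Strategy

Each AV carries a label, initially its source. At every stage, a commonly known injection assigns a station to each possible label, and each AV stands at the station of its label.

Suppose that the labels have the form $(\alpha,\beta)$ and each AV privately chooses a replacement $\beta'$. Give each $\alpha$ its own segment of consecutive stations in one row. A fixed permutation of the stations takes each AV to position $\beta$ of segment $\alpha$. A row move then takes it to position $\beta'$. Appending and deleting a coordinate are special cases.

Put $Q=\lceil C_0H\rceil$, $q=\min\{Q,L\}$ and $q'=\lceil Q/q\rceil$. For an AV with source $s$ and decision $j$, let $a=f_j(s)$, and let $\sigma$ be the rank of $s$ in $f_j^{-1}(a)$. Both $\sigma$ and $g$ will be at most $Q$, so we encode them as pairs $(\sigma_1,\sigma_2)$ and $(g_1,g_2)$ in $[q']\times[q]$. The AV performs five relabelings:

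$$\begin{aligned}s&\to(s,j)\equiv(j,a,\sigma_1,\sigma_2)\to(j,a,\sigma_1,\sigma_2,g_1)\\&\to(j,a,\sigma_1,g_2,g_1)\to(j,a,g_2,g_1)\to(r,g_2,g_1).\end{aligned} \tag{7}$$

The symbol $\equiv$ denotes a renaming, which needs no motion.

> **Algorithm 1: controller of AV-$i$**
>
> 1. Load onto a station.
> 2. Compute $j_i$ by signaling.
> 3. Perform the relabelings (7). The last label identifies $i$.
> 4. By a fixed permutation, move to the station onto which (5) maps $p_i$.
> 5. Run (5) backward and stop at $p_i$.

**Remark 1.** The labels in the first line of (7) determine the source. Those in the second line determine either the triple (6) or the index $i$. Hence two AVs never hold the same label, even if neither knows where the other is.

## IV. Safety and Optimality Analysis

We first prove the lower bound, then analyze Algorithm 1, and finally treat the empty graph and disturbances.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with any graph $\Gamma$. If a controller succeeds in time $T$ with $K\ge1$ updates, then $T\ge A/4$ and*

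$$T^2\min\{w,T\}\ \ge\ \frac{c\,N\,G(CK\log N)}{\log^3N}. \tag{8}$$

*In particular, the left inequality of (4) holds.*

The proof uses one known result. A random subset $\mathbf S$ of a finite set is *$R$-spread* if $\Pr(Z\subseteq\mathbf S)\le R^{-|Z|}$ for every set $Z$.

**Lemma 1** (spread lemma [14], [15], in the form of [16, Theorem 1.2]). *There is an absolute constant $C_s$ with the following property. Let $\mathbf S$ be $R$-spread and have at most $n$ elements, where $n\ge2$ and $R>1$. Select each element of the ground set independently with probability $p\ge C_s(\log n)/R$. With probability at least $0.9$, the selected set contains a possible value of $\mathbf S$.*

Set $R=3C_s\log N$. Color an $N$-element ground set at random with three colors, and apply Lemma 1 to each color class. This shows, as in [14], that any three $R$-spread random subsets have pairwise disjoint possible values.

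*Proof of Theorem 1.* Call the points of $\Omega$ with two odd integer coordinates *sites*. There are at least $2N$ sites, and every placement of the AVs on distinct sites is admissible. Some site is at distance at least $A/2-1$ from $p_1$, so $T\ge A/4$. We may assume $T\le N^2$, since otherwise (8) is immediate.

*Step 1: cells.* Divide $[0,T]$ into $\lceil T\rceil$ equal steps, and tile the plane by half-open squares of side $\rho$. A *cell* is a grid time together with a square that meets the part of the road within distance $T$ of $\Omega$. Since $B\le A\le4T$, the number of cells satisfies

$$V\le CT^2\min\{w,T\}. \tag{9}$$

Safety means that no cell holds two AVs. By the speed limit, there is a constant $C_1$ such that each cell can be reached from at most $C_1$ cells of the preceding grid time. We call these its *parents*. We also take $C_1$ large enough that a ball of radius $\varepsilon$ meets at most $C_1$ squares.

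*Step 2: records.* Choose the errors so that every sample of $x_i$ is reported as $\delta\lfloor x_i/\delta\rfloor$, coordinatewise. The *record* of AV-$i$ is the sequence of these values on $[0,T]$.

There are at most $N^3$ sampling instants and at most $N^3$ rounding levels per coordinate. The updates divide the instants into at most $K+1$ blocks, in at most $(N^3+1)^K$ ways. On a block, each coordinate is a quadratic polynomial in time. Its rounded values are determined by the signs of at most $N^6$ affine functions of its three coefficients, which gives $O(N^{18})$ possibilities. There are therefore at most $2^b$ records, where $b=CK\log N$.

*Step 3: active groups.* Take $G=G(b)$ disjoint $b$-quiet sets. For some $\ell$, a number $G_1\ge G/(2\log N)$ of them have sizes in $[\ell,2\ell)$. Keep

$$\gamma=\lfloor G_1/(128C_1R)\rfloor$$

of these and call them the *active groups*. If $\gamma=0$, then $G=O(\log^2N)$, and (8) follows from $T\ge A/4$. So assume $\gamma\ge1$, which gives $\gamma\ge cG/\log^2N$.

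Let $I$ be the union of the active groups, and put $n=|I|$ and $\kappa=N/16$. Since $G_1\ell\le N$,

$$\gamma\ell\le n\le\frac{\kappa}{4C_1R},\qquad \theta:=\frac{2\ell R}{\kappa}\le\frac1{2C_1}. \tag{10}$$

Fix distinct starting sites for the AVs outside $I$, and fix a set $\mathcal S$ of $N$ further sites. There are at least $(N/2)^n$ injective placements $s:I\to\mathcal S$.

Let $X$ be the union of the sets $\partial P$ over the active groups. Then $|X|\le n/b$, so the AVs in $X$ have at most $2^n$ joint records. Hence some family $\mathcal F$ of at least $(N/4)^n$ placements gives the same records on $X$.

This family has a *splicing property*. Suppose that an injective placement $s$ agrees on each active group $P$ with some $s^P\in\mathcal F$. Then each $P$ moves under $s$ exactly as under $s^P$. Indeed, an active AV is measured from outside its group only if it lies in $X$. Induction over the sampling instants first shows that the inactive AVs move identically in all runs of $\mathcal F$. The same induction shows that, under $s$, the inactive AVs receive those same samples and each group $P$ receives its samples from the run $s^P$.

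*Step 4: a well-spread subfamily.* We use the coordinate-fixing device of [17]. Choose an inclusion-maximal $J\subseteq I$ such that some assignment of sites to $J$ is shared by at least $|\mathcal F|\kappa^{-|J|}$ members of $\mathcal F$. The empty set qualifies, so $J$ exists. Let $\mathcal F'$ consist of these members. From

$$N^{n-|J|}\ge|\mathcal F'|\ge(N/4)^n(16/N)^{|J|}$$

we get $|J|\le n/2$. Call the AVs of $I\setminus J$ *free*, and let $s$ be uniform on $\mathcal F'$.

By maximality, any prescribed assignment of sites to $t$ free AVs has probability at most $\kappa^{-t}$. Thus, for every set $Y$ of free AVs and every $Z\subseteq\mathcal S$,

$$\Pr\big(Z\subseteq s(Y)\big)\le(|Y|/\kappa)^{|Z|}. \tag{11}$$

*Step 5: groups cannot share frequently used cells.* Call a cell *heavy for $P$* if a free member of $P$ occupies it with probability at least $\theta$. Otherwise call it *light for $P$*.

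Suppose that a cell is heavy for two active groups $P$ and $P'$, with occupation events $E$ and $E'$. For nonempty $Z$, (10) and (11) give

$$\Pr\big(Z\subseteq s(P\setminus J)\mid E\big)\le\theta^{-1}(2\ell/\kappa)^{|Z|}\le R^{-|Z|}.$$

So $s(P\setminus J)$ is $R$-spread conditionally on $E$. Likewise, $s(P'\setminus J)$ is $R$-spread conditionally on $E'$. The set $s(I\setminus(J\cup P\cup P'))$ is $R$-spread without conditioning, because $n/\kappa\le1/R$.

Choose $s^1\in E$, $s^2\in E'$ and $s^3\in\mathcal F'$ that give pairwise disjoint values of these three sets. Use $s^1$ on $P$, $s^2$ on $P'$ and $s^3$ elsewhere. All three agree on $J$, and none puts a free AV on a site used by $J$. The combined placement is therefore injective. By splicing, two AVs occupy the same cell, contrary to safety. Hence each cell is heavy for at most one group.

*Step 6: each group needs many heavy cells.* Fix an active group $P$, and let $V_P$ be the number of its heavy cells. A cell at time $0$ contains at most one site. By (11), its occupation probability is at most $2\ell/\kappa<\theta$, so it is light.

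A given free member of $P$ ends in one of at most $C_1$ cells. It therefore ends in a light cell with probability at most $C_1\theta\le1/2$. With probability at least $1/2$, it thus visits a light parent of a heavy cell.

There are at most $C_1V_P$ such parents. Each holds at most one AV, and holds a free member of $P$ with probability less than $\theta$. Taking expectations gives

$$\tfrac12|P\setminus J|\le\theta C_1V_P.$$

Summing over $P$ and using Step 5 yields $n/4\le\theta C_1V$. By (10),

$$V\ge\frac{\gamma\kappa}{8C_1R}\ge\frac{cNG}{\log^3N}.$$

Together with (9), this proves (8). Bounding the left side of (8) by $T^3$ and by $wT^2$, and using $T\ge A/4$, gives the left inequality of (4). ∎

**Remark 2.** Only Step 2 uses the update budget. Theorem 1 therefore still holds if each AV may also broadcast $K$ messages of $O(\log N)$ bits to the AVs that measure it, delivered at the following sampling instant. One adds the messages and their delivery times to its record.

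**Theorem 2.** *Let Assumptions 1 and 2 hold with $D_i=0$. Let $\Gamma$ be the predecessor chain or an undirected graph of degree at most $\Delta$. For every $K\ge K_0$, Algorithm 1 can be designed to succeed with $K$ updates within the time on the right of (4).*

The proof needs five lemmas, of which the first is known. The *congestion* of a family of paths is the largest number of them that use one edge.

**Lemma 2** ([18], [19]). *(a) Consider an $n$-vertex graph of degree at most $\Delta$ in which every set $S$ with $|S|\le n/2$ has at least $\phi|S|$ outgoing edges. Any disjoint pairs of vertices can be joined by paths of length and congestion $O(\phi^{-1}\log n)$.*

*(b) Packets on prescribed simple paths of length and congestion at most $\lambda$ can be delivered in $O(\lambda)$ steps, with at most one packet crossing each edge per step.*

**Lemma 3.** *Each of the following takes time $O(L)$ and $O(1)$ updates per AV: loading, the reverse of (5), a row or column move with distinct destinations, and any fixed permutation of the stations. A signaling slot takes $O(1)$ time and updates. In all cases, the references stay at least $1$ apart and within $\mathbb R\times[1-\delta,w+\delta]$, with speed at most $1/2$ and acceleration at most $\bar u/2$.*

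*Proof.* Each elementary move has speed at most $\nu$ and acceleration at most $\nu^2$. Its duration, update count and lateral range follow from its definition. It remains to check separation and to construct the permutations.

In a straight move, a coordinate difference that is at least $1$ at both ends stays at least $1$. The initial references are at least $1$ apart, and rounding preserves a difference of at least $1$.

In the first move of (5), AVs in different lanes keep their lateral distance, while AVs in one lane keep their order. In the second, AVs with different longitudinal coordinates keep that distance. AVs with equal longitudinal coordinates have the same $\zeta_2$ and different $\zeta_1$, so they keep their lateral order. The endpoints are stations, because $L\ge5A$ and $W\ge\lceil B/5\rceil$.

In a row move, AVs of different rows stay at least $1$ apart laterally. Within a row, the initial shift preserves longitudinal distances of at least $3$. These two facts also cover signaling. After the shift, each AV is traveling in a side lane, braking, or parked. There are three cases for a pair in one row.

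- Both are braking or parked. Each is within $1$ of its destination, and the destinations are at least $3$ apart.
- One is traveling, and the other is parked or goes in the opposite direction. Their lateral distance is at least $1$.
- One is traveling, and the other is traveling or braking in the same direction. Their common motion would keep them at least $3$ apart, and braking causes a lag of at most $1$.

Column moves are symmetric.

For a permutation, we use the classical three-phase routing [20]. Form a bipartite multigraph with one edge per station, joining its row to the row of its image. This graph is $L$-regular, so König's theorem gives a proper edge coloring with $L$ colors. Each AV moves within its row to the column given by its color, then within that column to its final row, and then to its final station. The destinations are distinct in each phase. ∎

The next lemma is a variant of the layered greedy matching in [21].

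**Lemma 4.** *For $m=16k$, there are functions $f_1,\dots,f_d$ with $d=O(\log^2N)$ such that every fiber $f_j^{-1}(a)$ has at most $Q$ elements and every AV decides, whatever the distinct sources are.*

*Proof.* Take $d_0=\lceil\log M\rceil+2$ independent uniformly random functions from $[M]$ to $[m]$. Let $U\subseteq[M]$ have $u\le k$ elements, and reveal the values of one function $f$ on $U$ in turn. Each value repeats an earlier one with conditional probability at most $1/16$. Hence

$$\Pr\big(|f(U)|<u/2\big)\le2^u16^{-u/2}=2^{-u}.$$

The probability that this happens for all $d_0$ functions on some nonempty $U$ is at most $\sum_{u\ge1}M^u2^{-ud_0}\le1/3$.

By Chernoff's bound, some fiber exceeds $2M/m$ with probability at most $d_0m\,e^{-M/(3m)}$. This tends to zero because $m\le32\sqrt N$. Fix functions for which neither failure occurs, and note that $2M/m\le Q$. Repeat their list $\lfloor\log_{3/2}k\rfloor+1$ times.

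Let $U$ be the set of sources in a team that remain undecided after one pass through the list. Some function in that pass takes at least $|U|/2$ values on $U$. In its round, one teammate decided for each of these values. So at least $3|U|/2$ teammates were undecided before the pass. After all passes, none remains. ∎

**Lemma 5.** *Let $L=\lceil C_2d\,\Phi(H)\rceil$, with $C_2$ a large enough constant. If every AV learns $j_i$, then Algorithm 1 is safe and reaches the targets. Apart from signaling, it takes time $O(d\,\Phi(H))$ and $O(1)$ updates per AV.*

*Proof.* A row holds at least $L/(2t)$ segments of any length $t\le L$. The segments of a relabeling therefore fit if their common length is at most $L$ and their total length is at most $WL/2$.

The segment lengths in (7) are $d,q',q,q'$ and $dm$. All are at most $L$, because $L\ge C_2d\sqrt N$, $m\le32\sqrt N$ and $Q=O(N)$.

The total length is $Md$ in the first relabeling and at most $dmq(q')^2$ in the others. We have $mQ=O(N)$, $qq'\le2Q$ and $q'\le1+Q/L$. So every total length is at most $CdN(1+H/L)$, with $C$ independent of $C_2$.

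On the other hand, $W\ge\min\{w/5,L\}$ and (3) give

$$WL\ge C_2dN/5,\qquad WL^2\ge C_2dNH/5.$$

Thus all segments fit when $C_2$ is large. The destinations are distinct by Remark 1, so Lemma 3 applies to each of the constantly many phases.

The true positions are within $\varepsilon/2$ of the references. They are therefore on the road, at least $1-\varepsilon\ge\rho$ apart, and finally within $\varepsilon$ of the targets. ∎

The last lemma shows how to form teams when a graph has few disjoint quiet sets. It is related to the expander decompositions of [22], [23]. We prove the form needed here.

**Lemma 6.** *Let $\Gamma$ be undirected with degree at most $\Delta$, and let $b\ge1$ be an integer. There are at most $G(b)$ disjoint vertex sets, called cores, with the following properties.*

*(a) Each core induces a graph satisfying the hypothesis of Lemma 2(a) with $\phi=1/(4b\log N)$.*

*(b) Every vertex can be joined to a core vertex, its host, by paths of length and congestion $O(b\log N)$, with each host serving $O(\log N)$ vertices.*

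*Proof.* Let $e(S)$ count the edges leaving $S$, and put

$$\psi(t)=\frac1b\Big(1-\frac{\log t}{2\log N}\Big)\in\Big[\frac1{2b},\frac1b\Big],\qquad 1\le t\le N.$$

Call a nonempty set $S$ *thin* if $e(S)\le|S|\psi(|S|)$. Thin sets are $b$-quiet. As cores, take a maximal disjoint family of inclusion-minimal thin sets, and let $\mathcal C$ be their union. There are at most $G(b)$ cores, and no set disjoint from $\mathcal C$ is thin.

Split a core $P$ into nonempty parts $S,S'$ joined by $x$ edges. Neither part is thin. If $|S|\le|P|/2$, then

$$2x=e(S)+e(S')-e(P)>|S|\big(\psi(|S|)-\psi(|P|)\big)\ge\frac{|S|}{2b\log N}.$$

This proves (a).

For any such split, let $o(S)$ count the edges from $S$ to the complement of $P$. Then

$$e(P)-o(S)+x=e(S')>|S'|\psi(|P|),$$

and hence $o(S)\le x+|S|/b$. This last inequality also holds for $S=P$ and $S=\emptyset$, with $x=0$.

Now let $S\subseteq[N]$ be arbitrary. An edge leaving $S\setminus\mathcal C$ either leaves $S$ or is counted in $o(S\cap P)$ for some core $P$. Apply the preceding inequality to each $S\cap P$. The edges counted by the terms $x$ leave $S$ from within $\mathcal C$, so they differ from the edges of the first kind. Therefore

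$$e(S\setminus\mathcal C)\le e(S)+|S\cap\mathcal C|/b.$$

Since $S\setminus\mathcal C$ is not thin, $|S\setminus\mathcal C|\le2b\,e(S\setminus\mathcal C)$. We obtain

$$|S|\le4b\,e(S)/2+3|S\cap\mathcal C|. \tag{12}$$

For (b), let $U$ be the set of vertices still without a host. Give each edge capacity $4b$, and let each core vertex absorb at most $6$ units. Starting from zero flow, route one unit from each vertex of $U$ in turn along a shortest augmenting path.

Let $S_t$ be the set reachable from the current vertex within $t$ residual steps. Suppose that all core vertices in $S_t$ are saturated. The net flow out of $S_t$ is then at most $|S_t|-6|S_t\cap\mathcal C|$. By (12), the residual capacity out of $S_t$ is at least

$$4b\,e(S_t)-|S_t|+6|S_t\cap\mathcal C|\ge|S_t|.$$

Each edge has residual capacity at most $8b$, so $|S_{t+1}|\ge(1+1/(8b\Delta))|S_t|$. An unsaturated core vertex is therefore reached within $\lambda=O(b\log N)$ steps.

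The final flow is integral, and the sum of its absolute values over the edges is at most $\lambda|U|$. Decompose it into cycles and one path from each vertex of $U$. At least half of these paths have length at most $2\lambda$. Keep them, and repeat with fresh capacities for the remaining vertices. After $O(\log N)$ repetitions, (b) holds. ∎

*Proof of Theorem 2.* Put $b_0=K/(C\log^8N)$, with $C$ large. If $b_0\le1$, then $G(b_0)=N$, and Lemma 5 with singleton teams proves the claim. Otherwise set

$$b=\min\{\lceil b_0\rceil,\lceil\sqrt N\rceil\},\qquad H=\max\{G(b),\lceil\sqrt N\rceil\}.$$

A $b$-quiet set either has $\partial P=\emptyset$, and is then $b_0$-quiet, or has at least $b$ members. Together with the monotonicity of $G$, this gives $G(b)\le G(b_0)+\sqrt N$. Hence $\Phi(H)=O(\Phi(G(b_0)))$.

Every sample is within $\delta+\varepsilon/2<1/2$ of the corresponding reference, so all bits are read correctly. We show that all the $j_i$ can be computed in $O(b\log^8N)$ slots.

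*Predecessor chain.* Any $b$ consecutive AVs form a $b$-quiet set. Thus $H\ge N/(2b)$ and $k\le2b$. Take blocks of $k$ consecutive AVs as teams, the last possibly shorter. Each AV first sends its own source, and then repeatedly forwards the source it has just received. After $k-1$ such transmissions, which take $O(b\log N)$ slots, it knows the sources of all teammates of smaller index. These and its own source determine $j_i$.

*Undirected graph.* Group the AVs by the core containing their host, and split each group into as few teams of size at most $k$ as possible. This gives at most $G(b)+N/k\le2H$ teams. Each AV sends its source to its host, which keeps a register of $O(\log N)$ bits for it. By Lemmas 2 and 6, this takes $O(b\log N)$ packet steps.

To execute round $j$, each team sorts its registers by decision status, value of $f_j$, and index. Comparing consecutive registers identifies the AVs that decide. A second sort, by index, returns the contents to their hosts. With Batcher's sorting network [24], one round takes $O(\log^2N)$ layers of exchanges between fixed disjoint pairs of registers.

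Within a core, one layer defines a multigraph of degree $O(\log N)$ on the hosts. Exchanges within one host are free, and the remaining edges split into $O(\log N)$ matchings. By Lemmas 2 and 6, each matching is served in $O(b\log^2N)$ packet steps. The cores work in parallel, and all routes and schedules are fixed in advance.

The $d=O(\log^2N)$ rounds, followed by the return of $j_i$ to AV-$i$, thus take $O(b\log^7N)$ packet steps. A packet step takes $O(\log N)$ slots, since each AV can address its at most $\Delta$ neighbors in turn.

In both cases, each AV makes $O(b\log^8N)$ updates. This is at most $K$ when $C$ is large, since $b\le2b_0$. By Lemma 5, the total time is $O(b\log^8N+\Phi(H)\log^2N)$. Finally $b=O(A)$, which gives (4). ∎

When no AV measures another, the logarithms disappear.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $D_i=0$, and let $\Gamma$ have no arcs. For every $K\ge K_0$,*

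$$T^*(\Gamma,K)=\Theta\big(A+N^{2/3}+N/\sqrt w\big).$$

*The upper bound holds for every graph.*

*Proof.* The upper bound is Lemma 5 with singleton teams.

For the lower bound, take exact measurements, and use the sites and cells from the proof of Theorem 1. The trajectory of AV-$i$ now depends only on the pair $(i,s)$, where $s$ is its starting site. Two pairs with different AVs and different sites can occur in the same run, so their trajectories share no cell.

Say that AV-$i$ *owns* a cell if it visits the cell from two different sites. No other AV can visit that cell, since its site would differ from one of the two. A cell without an owner is visited from at most one site, since visits from two different sites must belong to the same AV.

No cell at time $0$ has an owner. For each $i$, all but at most $C_1$ sites lead to a final cell owned by AV-$i$. Hence at least $N(2N-C_1)$ pairs $(i,s)$ step from an unowned cell to an owned one. The first cell determines $s$, and the second determines $i$. There are at most $C_1V$ possible steps, so $V\ge cN^2$. Now use (9) and $T\ge A/4$. ∎

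**Theorem 4.** *Allow unknown disturbances with $\|D_i(t)\|\le\bar D$. The lower bounds of Theorems 1 and 3 remain valid. Moreover, there is $c_0>0$, depending only on $\rho,h,\bar u$, with the following property. If $\delta\le c_0$ and $0<\bar D\le c_0$, the controllers of Theorems 2 and 3 can be modified to succeed in the same time $T$, with at most $1+CT\sqrt{\bar D}$ additional updates per AV.*

*Proof.* The lower bounds persist because $D_i=0$ is allowed.

Put $\tau=h\lfloor\sqrt{c_0/\bar D}\rfloor$ and $z=x_i-x_i^r$. Let $z_n=z(n\tau)$, and let $y_n=z_n+\eta_n$ be its measured value. On $[n\tau,(n+1)\tau)$, add $\mu_n/\tau^2$ to the input, where

$$\mu_n=-\tfrac34\mu_{n-1}-\tfrac52y_n+\tfrac32y_{n-1}.$$

For $n<0$, set $z_n=z_0$ and $y_n=\mu_n=0$. Then $\|\eta_n\|\le\delta$ for all $n$. Integrating (1) gives

$$z_{n+1}-2z_n+z_{n-1}=\tfrac12(\mu_n+\mu_{n-1})+\omega_n,\qquad\|\omega_n\|\le\bar D\tau^2\le c_0h^2.$$

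In terms of the delay operator $\lambda$, the determinant of these two recursions is

$$(1-\lambda)^2\big(1+\tfrac34\lambda\big)+\tfrac12\lambda(1+\lambda)\big(\tfrac52-\tfrac32\lambda\big)=1.$$

So $z_n$ and $\mu_n$ are fixed finite linear combinations of values of $\eta$ and $\omega$. Both are bounded by an absolute constant times $E=c_0(1+h^2)$. It follows that $\|\ddot z\|=O(E/\tau^2)$. Interpolating between the instants $n\tau$ gives $\|z\|=O(E)$ and $\|\dot z\|=O(E/\tau)$, again with absolute constants.

Since $\tau\ge h$, a small $c_0$ ensures $\|z\|\le\varepsilon/2$, $\|\dot z\|\le1/2$ and $\|\mu_n\|/\tau^2\le\bar u/2$. These bounds do not depend on the reference. They fit within the margins left by Lemma 3, Lemma 5 and the reading of bits. The correction makes at most $1+T/\tau$ updates. ∎

## V. Illustrative Example

We now evaluate (4) analytically for common topologies, with $D_i=0$ and $K\ge K_0$. The symbol $\approx$ means equality up to powers of $\log N$.

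### A. Sensing Topologies

*Platoon graphs.* Suppose that $\Gamma$ contains the predecessor chain, and that each arc either leaves AV-$1$ or joins indices differing by at most a constant $r_0$. This covers predecessor, predecessor–leader, bidirectional and nearest-neighbor following. Blocks of $(2r_0+1)\lceil b\rceil$ consecutive AVs are $b$-quiet, so $G(b)\ge cN/b$ for $b\ge1$, with $c$ depending on $r_0$.

For the upper bound, use only the chain. There, a nonempty set with $\partial P=\emptyset$ contains AV-$N$, so $G(b)\le1+N/b$. Every platoon graph therefore satisfies

$$T^*\approx A+\Big(\frac{N^2}{K}\Big)^{1/3}+\frac{N}{\sqrt{Kw}}. \tag{13}$$

*Grid graph.* In the $\sqrt N\times\sqrt N$ grid, square blocks of side $4\lceil b\rceil$ are $b$-quiet. Conversely, the grid isoperimetric inequality gives $|\partial P|\ge c\sqrt{|P|}$ for $|P|\le N/2$. Hence $G(b)=\Theta(1+N/b^2)$ for $b\ge1$.

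*Expanders.* In a bounded-degree expander, $|\partial P|\ge c|P|$ for $|P|\le N/2$. Hence $G(b)=1$ once $b$ exceeds a constant.

### B. Analysis of the Square Formation

Let $A,B=\Theta(\sqrt N)$ and $w\ge N^{2/3}$. The last term of (3) is then at most the middle term, and Table II follows. With the complete graph, every AV can read all occupied stations after loading, so Lemma 3 gives the last row.

**Table II. Optimal collision-free maneuver time for a square formation on a wide road**

| Sensing graph | Optimal time |
|---|---|
| No arcs | $\Theta(N^{2/3})$ |
| Platoon graph | $\approx\sqrt N+(N^2/K)^{1/3}$ |
| Grid | $\approx\sqrt N+(N/K)^{2/3}$ |
| Bounded-degree expander, $K\ge C\log^8N$ | $\approx\sqrt N$ |
| Complete | $\Theta(\sqrt N)$ |

With a constant update budget, platoon and grid sensing thus improve on no sensing by at most logarithmic factors.

### C. Analysis of Traffic Safety and Mobility

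For a platoon graph, (8) gives

$$K\,T^2\min\{w,T\}\ \ge\ \frac{cN^2}{\log^4N}. \tag{14}$$

This answers the question of [1] within the present model. Suppose that a deterministic controller always reaches the formation within the road and speed limits, with $K$ and $T$ violating (14). Then it breaks the safe distance for some admissible start and measurement errors. No choice of threshold can prevent this.

In particular, forming a square in time $O(\sqrt N)$ requires $K\ge c\sqrt N/\log^4N$. Such a maneuver contains only $O(\sqrt N)$ sampling instants. For the busiest AV in the worst case, ETC therefore saves at most a factor $O(\log^4N)$ over updating at every sample.

If the formation spans a road of $w\le\sqrt N$ lanes, so that $B=w$, then (13) becomes

$$T^*\approx\frac Nw\Big(1+\sqrt{\frac wK}\Big).$$

Up to logarithmic factors, full mobility requires as many updates per AV as there are lanes. When $w$ is bounded, Theorems 1 and 3 give $T^*=\Theta(N)$ for every graph. On such roads, any target formation, including the linear and linear-queue ones, can be reached safely in optimal-order time with $O(1)$ updates per AV.

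## VI. Conclusion

When AVs observe one another only through noisy positions on a fixed graph, control updates are also their means of coordination. We proved that the number of disjoint quiet groups limits the speed of every deterministic collision-free controller. For predecessor following and undirected graphs of bounded degree, this limit is attainable up to polylogarithmic factors in time and updates. Saving updates costs at most a constant factor in time on roads with boundedly many lanes, but can cost a power of $N$ in wide formations.

The results are asymptotic and worst-case. Signaling by lane shifts establishes attainability and is not proposed as driving practice. The model also excludes proximity sensors that detect whichever AV happens to be nearby. The corresponding trade-off with such sensors, the exact logarithmic factors, and matching upper bounds for general directed graphs remain open.

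## References

[1] Z. Wang, Y. Zhang, C. Zhao and H. Yu, "Adaptive event-triggered formation control of autonomous vehicles," arXiv:2506.06746, 2025.

[2] K. J. Åström and B. Bernhardsson, "Comparison of periodic and event based sampling for first-order stochastic systems," *IFAC World Congress*, 1999.

[3] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, 2007.

[4] L. Xing, C. Wen, Z. Liu, H. Su and J. Cai, "Event-triggered adaptive control for a class of uncertain nonlinear systems," *IEEE Trans. Autom. Control*, 2017.

[5] Z. Li, Z. Wang and X. Wang, "On switched event-triggered full state-constrained formation control for multi-vehicle systems," arXiv:2604.10993, 2026.

[6] Y. Purswani, S. Agarwal and A. Tiwari, "Safety and connectivity certificates for finite-time formation transitions," arXiv:2611.13927, 2026.

[7] P. Seiler, A. Pant and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, 2004.

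[8] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[9] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," *SIAM J. Comput.*, 2019.

[10] T. Guo and J. Yu, "Sub-1.5 time-optimal multi-robot path planning on grids in polynomial time," *Robotics: Science and Systems*, 2022.

[11] A. Borodin and J. E. Hopcroft, "Routing, merging, and sorting on parallel models of computation," *J. Comput. Syst. Sci.*, 1985.

[12] S. Arora, F. T. Leighton and B. M. Maggs, "On-line algorithms for path selection in a nonblocking network," *SIAM J. Comput.*, 1996.

[13] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, 1968.

[14] R. Alweiss, S. Lovett, K. Wu and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, 2021.

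[15] K. Frankston, J. Kahn, B. Narayanan and J. Park, "Thresholds versus fractional expectation-thresholds," *Ann. of Math.*, 2021.

[16] E. Mossel, J. Niles-Weed, N. Sun and I. Zadik, "A second moment proof of the spread lemma," arXiv:2209.11347, 2022.

[17] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Comput.*, 2016.

[18] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM*, 1999.

[19] F. T. Leighton, B. M. Maggs and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, 1994.

[20] F. Annexstein and M. Baumslag, "A unified approach to off-line permutation routing on parallel networks," *ACM SPAA*, 1990.

[21] D. Musatov, A. Romashchenko and A. Shen, "Variations on Muchnik's conditional complexity theorem," *Theory Comput. Syst.*, 2011.

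[22] S. Oveis Gharan and L. Trevisan, "Partitioning into expanders," *ACM–SIAM SODA*, 2014.

[23] G. Goranci, H. Räcke, T. Saranurak and Z. Tan, "The expander hierarchy and its applications to dynamic graph algorithms," *ACM–SIAM SODA*, 2021.

[24] K. E. Batcher, "Sorting networks and their applications," *AFIPS Spring Joint Computer Conference*, 1968.
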